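# On Sparse Matrices with Low-Rank-Plus-Shift Structure: Sunflowers and Private Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sparse matrices have the *low-rank-plus-shift* structure used by Zha and Zhang to model term-document matrices. Let $A$ have at most $w$ nonzero entries per column, and let $A^TA=X+\sigma^2I$ with $X$ positive semi-definite of rank at most $k$. If $A$ is nonnegative, then in all but $O(kw^2)$ columns the entries that are alone in their rows have sum of squares exactly $\sigma^2$. Thus the shift comes from terms that occur in a single document. The order $kw^2$ is optimal. For arbitrary real entries, deleting $O(kw^22^w)$ columns leaves a block of rank at most $k$ stacked on a block with orthogonal columns of length $\sigma$, and $k2^{w-1}$ deletions can be necessary. For nonnegative matrices we also prove an approximate decomposition when $A^TA$ is perturbed by $E$. It has $O(kw^2)$ exceptional columns and an error of the optimal order $\sqrt w\,\|E\|$.

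## 1. Introduction

In Latent Semantic Indexing (LSI) a large term-document matrix $A\in\mathbb R^{m\times n}$ is replaced by its best rank-$k$ approximation $\mathrm{best}_k(A)$ [4]. Zha and Zhang [16] observed that the singular values of such matrices level off at a positive value. They studied the model

$$A^TA=X+\sigma^2I+E,\qquad X\succeq0,\quad \operatorname{rank}(X)\le k,\quad \sigma\ge 0,\tag{1.1}$$

in which $E$ is small. They showed that for $E=0$ the partial singular value decomposition (SVD) of $A$ can be assembled exactly from those of its column blocks.

Term-document matrices are also nonnegative and sparse. We call $A$ *$w$-sparse* if each column has at most $w$ nonzero entries. Our question is how a $w$-sparse matrix can satisfy (1.1).

There is one obvious way. For fixed $k$ and $\sigma$, call a matrix a *sunflower* if a permutation of its rows brings it to the form

$$\begin{bmatrix}B\\R\end{bmatrix},\qquad \operatorname{rank}(B)\le k,\quad R^TR=\sigma^2I.\tag{1.2}$$

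Every matrix satisfying (1.1) with $E=0$ takes this form after zero rows are appended and an orthogonal transformation is applied on the left. Such a transformation mixes the terms and destroys sparsity, so the issue is whether a permutation is enough. For binary matrices with $X$ a multiple of the all-ones matrix, this is settled by a classical theorem of Deza [5].

**THEOREM 1.1 (Deza).** *If more than $w^2-w+1$ sets of size $w$ intersect pairwise in exactly $\lambda$ elements, then $\lambda$ elements are common to all of them.*

We treat arbitrary rank, arbitrary real weights and, for nonnegative weights, perturbations. For a $w$-sparse matrix $A$ satisfying (1.1), we prove the following.

- If $A$ is nonnegative and $E=0$, then deleting at most $141kw^2$ columns leaves a sunflower. The rows of $R$ can be taken to be terms that occur in only one document of the whole collection. The bound is optimal up to the constant.
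- If $A$ is real and $E=0$, then deleting at most $73kw^22^w$ columns leaves a sunflower, and $k2^{w-1}$ deletions can be necessary.
- If $A$ is nonnegative and $E$ is arbitrary, then deleting at most $137kw^2$ columns leaves a matrix $P+Z$, where $P$ consists of at most one entry from each row and
$$\|P^TP-\sigma^2I\|\le6\sqrt w\,\|E\|,\qquad \sigma_{k+1}(Z)^2\le26\sqrt w\,\|E\|.$$
The factor $\sqrt w$ is optimal.

None of these bounds involves $m$, $n$, the sizes of the entries or a spectral gap.

Section 2 fixes the terminology and reviews related work. In Section 3 we show that a few rows of $A$ account for most of $X$. Section 4 treats the exact structure and Section 5 the perturbed one. Section 6 discusses the scope of the results.

## 2. Term-Document Matrices and Sunflowers

We write $a_j$ for the $j$th column of $A=[a_{tj}]$, which represents a document, and $r_t^T$ for the $t$th row, which represents a term. The support of $r_t$ is $N_t$. A term is *private* if $|N_t|=1$. The *private mass* of column $j$ is the sum of $a_{tj}^2$ over the private terms $t$.

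For an index set $J$, the corresponding column submatrix of $A$ is $A_J$, and the principal submatrix of $X$ is $X_{JJ}$. The two-norm is $\|\cdot\|$, the sum of the singular values is $\|\cdot\|_*$, and $\operatorname{diag}(K)$ is the diagonal part of a matrix $K$.

Property (1.1) passes from $A$ to $A_J$. If $E=0$ and $A_J$ has the form (1.2), then $B^TB=X_{JJ}$. Allowing a different shift in (1.2) would change nothing for $|J|>2k$, since two matrices of that order and of rank at most $k$ cannot differ by a nonzero multiple of $I$.

The model (1.1) underlies the updating methods analyzed in [15, 16]. The perturbation theory of [16] concerns the error made in merging partial SVDs and does not use the zero pattern of $A$. The results closest to ours that we know are Theorem 1.1 and its analogue for equidistant $(0,\pm1)$-vectors, due to Deza and Frankl [6]. Both restrict the entries and have an $X$ of rank at most one. Sunflower lemmas [1, 7] need weaker hypotheses, but they produce a subfamily that may be a vanishing fraction of the whole. Cheon and Shader [3] showed that the sparsest orthogonal matrices with a full column are related to the Haar wavelet, and our signed example is a modified Haar matrix.

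Two ideas in our proofs come from elsewhere. Rescaling a matrix to a balanced position before using its rank is the approach of Forster [8] and of Barak, Dvir, Wigderson and Yehudayoff [2], although the balance we need is different. Averaging over sign patterns goes back to Hansel [10] and to Katona and Szemerédi [12]. For other obstructions to combining sparsity with near-orthogonality, see [13].

We will use the following observation several times.

**LEMMA 2.1.** *A $w$-sparse matrix of rank at most $r$ has at most $rw$ nonzero rows.*

*Proof.* Every nonzero row is nonzero on some member of a fixed column basis. □

## 3. A Row Selection Problem

We first ask how well $X$ can be approximated by the Gram matrix of a few rows of $A$. No sign condition is needed here. Let $\Pi$ be the orthogonal projector onto the range of $X$, and give each term the total leverage of the documents containing it,

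$$\ell_t(X)=\sum_{j\in N_t}\Pi_{jj}.$$

If $A$ is $w$-sparse, then $\sum_t\ell_t(X)\le w\operatorname{tr}\Pi\le kw$. Hence

$$|\{t:\ell_t(X)\ge1/2\}|\le2kw.\tag{3.1}$$

**LEMMA 3.1.** *Let $N_1,\dots,N_m$ be the row supports of a $w$-sparse matrix, and let $X\succeq0$ have rank at most $k$. Suppose that*

$$X=Y+\sum_tC_t+W,$$

*where $Y\succeq0$, $\operatorname{rank}(Y)\le2kw$ and $\|W\|\le\beta$. Suppose also that each $C_t\succeq0$ vanishes outside $N_t\times N_t$, and that $C_t=0$ whenever $\ell_t(X)>1/2$. Then*

$$\|X-Y\|_*\le(4w+1)k\beta.$$

*Proof.* Put $\Pi'=I-\Pi$. Since $C_t\preceq X-W$ and $\Pi'X=0$, we have $\|\Pi'C_t\Pi'\|\le\beta$.

If $C_t\ne0$, then every $x$ supported on $N_t$ satisfies $x^T\Pi x\le\ell_t(X)\|x\|^2\le\|x\|^2/2$. Consequently $C_t\preceq2C_t^{1/2}\Pi'C_t^{1/2}$, and

$$\|C_t\|\le2\|\Pi'C_t^{1/2}\|^2\le2\beta.$$

Each index lies in at most $w$ of the sets $N_t$, so $0\preceq\sum_tC_t\preceq2w\beta I$. It follows that

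$$-\beta I\preceq X-Y\preceq(2w+1)\beta I.$$

The matrix $X-Y$ has at most $k$ positive and at most $2kw$ negative eigenvalues. Adding their absolute values gives the bound. □

**THEOREM 3.2.** *Let $A$ be $w$-sparse and satisfy (1.1). Then some submatrix $B$ formed by at most $2kw$ rows of $A$ satisfies*

$$\|X-B^TB\|_*\le(4w+1)k(\sigma^2+\|E\|).$$

*Proof.* Let $B$ consist of the rows with $\ell_t(X)>1/2$. Put $C_t=0$ for these rows and $C_t=r_tr_t^T$ for the others. By (3.1), Lemma 3.1 applies with $Y=B^TB$ and $W=-\sigma^2I-E$. □

For the entries considered by Deza and Frankl, this already gives a structure theorem for every rank.

**COROLLARY 3.3.** *Let $A$ be $w$-sparse with entries in $\{0,\pm1\}$, and let (1.1) hold with $E=0$. Then deleting at most $8kw^2$ columns leaves a sunflower.*

*Proof.* Take $B$ from Theorem 3.2 and let $R$ consist of the other rows. The matrix

$$K=X-B^TB=R^TR-\sigma^2I$$

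has integer entries off the diagonal. Since $\sigma^2\le\|a_j\|^2\le w$, the matrix $H=(K^2)^{1/2}$ has trace at most $(4w+1)kw$.

Delete the indices with $H_{jj}\ge1$. As $K_{ij}^2\le H_{ii}H_{jj}$, what remains of $K$ is diagonal. Its rank is at most $k+2kw$, so deleting at most that many further indices makes it zero. The total is at most $k(4w^2+3w+1)\le8kw^2$. □

**EXAMPLE.** Given $w\ge3$, choose a power of two $q$ with $w/2\le q\le w-1$. Let $A$ be the direct sum of $k$ point-line incidence matrices of projective planes of order $q$. Then $A$ is $w$-sparse and $A^TA=X+qI$, where $X$ is the direct sum of $k$ all-ones matrices. There are no private terms.

If $A_J$ is a sunflower, then $B^TB=X_{JJ}$ forces the lines retained in each plane to pass through one point. At most $q+1$ of the $q^2+q+1$ lines do so. Hence at least $kq^2\ge kw^2/4$ columns must be deleted.

## 4. The Exact Structure

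Corollary 3.3 rests on the fact that a small integer is zero. That argument is unavailable for real weights, which may range over arbitrarily many orders of magnitude. Nevertheless, a bound of the same order holds for all nonnegative matrices. The proof starts from the case $E=0$ of Theorem 5.2, which is proved independently of this section.

**THEOREM 4.1.** *Let $A$ be nonnegative and $w$-sparse, and let (1.1) hold with $E=0$. Then all but at most $141kw^2$ columns of $A$ have private mass exactly $\sigma^2$. These columns form a sunflower in which $R$ consists of the private terms.*

*Proof.* Theorem 5.2 gives a set $J$ omitting at most $137kw^2$ columns and a splitting $A_J=P+Z$. Here $P$ consists of at most one entry from each row, $P^TP=\sigma^2I$, and $\operatorname{rank}(Z)\le k$. By Lemma 2.1, the set $T$ of nonzero rows of $Z$ has at most $kw$ elements. Remove from $J$ the at most $kw$ columns in which $P$ has a nonzero entry in a row of $T$.

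Let $B$ and $R$ consist of the rows of $A$ inside and outside $T$, respectively. For the reduced set $J$, we have $\operatorname{rank}(B_J)\le k$ and $R_J^TR_J=\sigma^2I$. Each row of $R_J$ has at most one nonzero entry.

It remains to account for the deleted columns $J^c$. The matrix

$$F=R_J^TR_{J^c}=X_{JJ^c}-B_J^TB_{J^c}$$

has rank at most $2k$. It is $w$-sparse, because a column of $R_{J^c}$ contains at most $w$ terms and each occurs in at most one column of $R_J$. So $F$ has at most $2kw$ nonzero rows. If row $j$ of $F$ is zero, nonnegativity shows that every term in column $j$ of $R$ is private in $A$. These terms contribute exactly $\sigma^2$ to its private mass.

Finally, since $\operatorname{rank}(B_J)\le k$, at most $k$ columns in $J$ contain a private term from $T$. The number of exceptions is therefore at most

$$137kw^2+kw+2kw+k\le141kw^2.$$

On the columns of private mass $\sigma^2$, the private rows have Gram matrix $\sigma^2I$. The Gram matrix of the other rows is then a principal submatrix of $X$, which proves the last assertion. □

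**REMARK.** The example in Section 3 shows that the order $kw^2$ cannot be lowered.

**REMARK.** Let $A_J$ be the sunflower in Theorem 4.1, with $|J|\ge k$, and let $V$ contain $k$ leading right singular vectors of $A_J$. Since $B^TB=X_{JJ}$, we have $BVV^T=B$, and so

$$\mathrm{best}_k(A_J)=\begin{bmatrix}B\\RVV^T\end{bmatrix}.$$

Under the exact model, therefore, LSI applied to these documents changes only the rows of private terms. A query without private terms has the same inner product with each document before and after the truncation.

We now allow entries of both signs.

**THEOREM 4.2.** *Let $A$ be real and $w$-sparse, and let (1.1) hold with $E=0$. Then deleting at most $73kw^22^w$ columns leaves a sunflower.*

*Proof.* We define a property of a column that can be verified inside a submatrix, and then verify it in submatrices that are nonnegative up to signs.

1) Call $j$ *regular* if there is a splitting $a_j=b_j+p_j$ into vectors with disjoint supports that has the following property. For every $i\in\{1,\dots,n\}$ there is $c\in\mathbb R^n$ such that

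$$c_i=0,\qquad Xc=Xe_j,\qquad Ac=b_j\ \text{ on the support of }a_i.\tag{4.1}$$

Fix such a splitting for each regular $j$. From (4.1),

$$a_i^Tb_j=a_i^TAc=(Xc)_i+\sigma^2c_i=X_{ij},$$

so $A^Tb_j=Xe_j$. If $i$ is also regular, then the support of $b_i$ lies in that of $a_i$, and

$$b_i^Tb_j=b_i^TAc=e_i^TXc=X_{ij}.$$

Expanding $(a_i-b_i)^T(a_j-b_j)$ now gives $p_i^Tp_j=\sigma^2\delta_{ij}$ for regular $i$ and $j$.

The vectors $b_j$ span a space of dimension at most $k$, so the union $T$ of their supports has at most $kw$ elements. Call $j$ *good* if it is regular and $p_j$ vanishes on $T$. The good columns form a sunflower, with $B$ consisting of the rows in $T$.

2) For $\xi\in\{\pm1\}^m$, let $J_\xi$ be the set of $j$ for which the numbers $\xi_ta_{tj}$, $1\le t\le m$, are all nonnegative or all nonpositive. Changing the signs of rows and columns makes $A_{J_\xi}$ nonnegative and preserves the form of (1.1). By Theorem 4.1 there is $J'\subseteq J_\xi$, omitting at most $141kw^2$ indices, such that $A_{J'}$ is a sunflower. Its blocks $B'$ and $R'$ satisfy $B'^TB'=X_{J'J'}$, and each row of $R'$ has at most one nonzero entry.

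Choose disjoint subsets $J_1,\dots,J_{w+2}$ of $J'$ in succession. At each stage let $J_l$ index a basis among the vectors $Xe_j$ whose indices $j\in J'$ are still unused. At most $k(w+2)$ indices are used in all.

We claim that every unused $j\in J'$ is regular, with the splitting given by $B'$ and $R'$. Fix $i$. The support of $a_i$ meets at most $w$ columns of $R'$, and $i$ belongs to at most one $J_l$. Hence some $J_l$ contains neither $i$ nor any of those columns. By construction there is $c$ supported on $J_l$ with $Xc=Xe_j$. Restricting $c$ and $e_j$ to $J'$, we have

$$\|B'(c-e_j)\|^2=(c-e_j)^TX_{J'J'}(c-e_j)=0,$$

while $R'c$ vanishes on the support of $a_i$. This proves (4.1).

3) For each $t\in T$, the set $J_\xi$ contains at most one regular $j$ with $(p_j)_t\ne0$. Indeed, for two such indices the nonzero summands of $p_i^Tp_j$ would all have the same sign, and there would be at least one. This contradicts part 1).

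Thus the number of indices in $J_\xi$ that are not good is at most

$$141kw^2+k(w+2)+kw\le145kw^2.$$

Every index belongs to $J_\xi$ for at least a fraction $2^{1-w}$ of the vectors $\xi$. Averaging over $\xi$ shows that at most $145kw^22^{w-1}\le73kw^22^w$ indices are not good. □

**REMARK.** The exponential growth is unavoidable, and its base is correct. Index the columns of a matrix $A_0$ by the leaves of a complete binary tree of depth $w-1$. For each internal node, at depth $d$ say, take a row equal to $2^{d/2}$ on the leaves of its left subtree, $-2^{d/2}$ on those of its right subtree, and zero elsewhere. Add one row with all entries equal to $\sqrt{3/2}$.

Each column has $w$ nonzero entries. Two leaves whose last common ancestor has depth $d$ have inner product $3/2+(2^d-1)-2^d=1/2$. Hence

$$A_0^TA_0=\tfrac12\mathbf 1\mathbf 1^T+2^{w-1}I.$$

Let $A$ be the direct sum of $k$ copies of $A_0$. In a sunflower $A_J$, each column of $B$ would have squared length $X_{jj}=1/2$. But every nonzero entry of $A$ has square at least $1$. So all $k2^{w-1}$ columns must be deleted.

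## 5. Perturbation Analysis

Throughout this section $A$ is nonnegative and $w$-sparse, and it satisfies (1.1). We would like to apply Lemma 3.1 with $\beta$ governed by $E$ alone, after removing the largest entry of each row. To do so we shrink the columns that interact strongly with others, and then show that few columns were shrunk. Shrinking changes both the leverages and the positions of the largest entries, so all these choices must be made together.

Let $s\in(0,1]^n$, and let $S$ be the diagonal matrix with diagonal $s$. For each row $t$ take a number $\theta_t\in[0,1]$ and a probability vector $(\pi_{t1},\dots,\pi_{tn})$. We call $(\theta,\pi)$ *admissible for $s$* if

- $\theta_t=1$ when $\ell_t(SXS)<1/2$, and $\theta_t=0$ when $\ell_t(SXS)>1/2$;
- $\pi_{ti}>0$ only when $s_ia_{ti}=\max_js_ja_{tj}$.

Thus $\theta$ selects the rows of small leverage and $\pi$ selects a largest entry in each row. Fractional values occur only at ties.

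For any $(s,\theta,\pi)$, admissible or not, put $u_t=\sqrt{\theta_t}\,Sr_t$, with entries $u_{tj}$, and define

$$K=\sum_tu_tu_t^T-\sigma^2S^2,\qquad L_{ij}=\sum_t\pi_{ti}u_{ti}u_{tj}\ \ (i\ne j),\qquad L_{ii}=0,$$

$$M=L+L^T+\operatorname{diag}(K),\qquad g_j=\sum_iM_{ij}K_{ij}.$$

Since $A$ is nonnegative and $\pi_{ti}+\pi_{tj}\le1$ for $i\ne j$,

$$0\le M_{ij}\le K_{ij}\ \ (i\ne j),\qquad M_{jj}=K_{jj}.\tag{5.1}$$

**LEMMA 5.1.** *For every $\eta>0$ there are $s\in(0,1]^n$ and $(\theta,\pi)$ admissible for $s$ such that $g_j\le\eta^2$ for all $j$, with equality whenever $s_j<1$.*

*Proof.* We use Kakutani's theorem [11]: a set-valued map of a nonempty compact convex subset of Euclidean space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

With $\kappa=\|A\|^2+\sigma^2$ we always have $|K_{ij}|\le\kappa s_j$. By (5.1), $g_j\le n\kappa^2s_j^2$. Choose $\delta\in(0,1)$ with $n\kappa^2\delta^2<\eta^2$, and consider all triples $(s,\theta,\pi)$ with $s\in[\delta,1]^n$.

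Map such a triple to the set of all $(s',\theta',\pi')$ in which $(\theta',\pi')$ is admissible for $s$, and $s_j'$ is the point of $[\delta,1]$ nearest to

$$s_j+\eta^2-g_j(s,\theta,\pi).$$

The values of this map are nonempty and convex. The functions $g_j$ are continuous. So are the functions $\ell_t(SXS)$, because the relevant projector is $SU(U^TS^2U)^{-1}U^TS$, where the columns of $U$ form a basis of the range of $X$. Hence the graph is closed, and there is a fixed point.

At the fixed point, $g_j>\eta^2$ would force $s_j=\delta$, which the choice of $\delta$ rules out. Likewise, $g_j<\eta^2$ forces $s_j=1$. □

**THEOREM 5.2.** *Let $A$ be nonnegative and $w$-sparse, and let (1.1) hold. There are a set $J$ omitting at most $137kw^2$ columns and a splitting $A_J=P+Z$ with the following properties. The matrix $P$ retains at most one entry of each row of $A_J$, a largest one, and is zero elsewhere. Moreover,*

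$$\|P^TP-\sigma^2I\|\le6\sqrt w\,\|E\|,\tag{5.2}$$

$$Z^TZ\preceq2X_{JJ}+26\sqrt w\,\|E\|\,I.\tag{5.3}$$

*In particular, $\sigma_{k+1}(Z)^2\le26\sqrt w\,\|E\|$.*

*Proof.* Fix $\eta>2\|E\|$ and put $\gamma=\sqrt w\,\eta$. We construct $J$ and $P$ with errors $3\gamma$ in (5.2) and $13\gamma$ in (5.3). There are only finitely many possible pairs $(J,P)$, so the theorem follows by letting $\eta$ decrease to $2\|E\|$. Take $(s,\theta,\pi)$ from Lemma 5.1.

1) We first bound $M$. By (5.1),

$$K_{jj}^2\le\|Me_j\|^2\le g_j\le\eta^2.\tag{5.4}$$

For $i\ne j$ let $q_{ij}=\sum_t\pi_{ti}u_{ti}^2u_{tj}^2$, and let $q_{ii}=0$. Since $u_{ti}u_{tj}\le K_{ij}$ for $i\ne j$, we have $q_{ij}\le M_{ij}K_{ij}$. All row sums and column sums of $[q_{ij}]$ are therefore at most $\eta^2$. The Cauchy–Schwarz inequality gives

$$
\begin{aligned}
|x^TLy|&\le\sum_t\sum_i\sum_{j\in N_t\setminus\{i\}}\pi_{ti}\,u_{ti}u_{tj}|x_i|\,|y_j|\\
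&\le\Big(\sum_{i,j}q_{ij}x_i^2\Big)^{1/2}\Big(\sum_t\sum_{j\in N_t}y_j^2\Big)^{1/2}\le\gamma\|x\|\|y\|.
\end{aligned}
$$

Together with (5.4), this yields

$$\|M\|\le2\gamma+\eta\le3\gamma.\tag{5.5}$$

2) Next we remove the largest entries. Define

$$z_{ti}=u_t-u_{ti}e_i,\qquad C_t=\sum_i\pi_{ti}z_{ti}z_{ti}^T,\qquad C=\sum_tC_t.$$

By admissibility, $u_{tj}\le u_{ti}$ whenever $\pi_{ti}>0$. Using Cauchy–Schwarz again,

$$C_{jj}=\sum_t(1-\pi_{tj})u_{tj}^2\le\sum_{t:\,j\in N_t}\sum_{i\ne j}\pi_{ti}u_{ti}u_{tj}\le\sqrt w\Big(\sum_iq_{ij}\Big)^{1/2}\le\gamma.\tag{5.6}$$

Multiply the identity

$$u_tu_t^T=z_{ti}z_{ti}^T+u_{ti}(e_iz_{ti}^T+z_{ti}e_i^T)+u_{ti}^2e_ie_i^T$$

by $\pi_{ti}$ and sum over $t$ and $i$. This shows that $K$ and $C+L+L^T$ agree off the diagonal, so

$$K=C+M-\operatorname{diag}(C).$$

3) Let $T=\{t:\theta_t<1\}$ and $Y=\sum_t(1-\theta_t)Sr_tr_t^TS$. Applying (3.1) to $SXS$ gives $\operatorname{rank}(Y)\le|T|\le2kw$. Multiplying (1.1) by $S$ on both sides, we obtain

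$$SXS=Y+K-SES=Y+C+W,\tag{5.7}$$

where $W=M-\operatorname{diag}(C)-SES$. By (5.5) and (5.6),

$$\|W\|\le3\gamma+\gamma+\eta/2\le\tfrac92\gamma.$$

Each $C_t$ is positive semi-definite and vanishes outside $N_t\times N_t$. It is zero when $\ell_t(SXS)>1/2$, since then $u_t=0$. Lemma 3.1, applied to $SXS$, now gives

$$\|K-SES\|_*\le\tfrac92(4w+1)k\gamma\le\tfrac{45}2kw\gamma.\tag{5.8}$$

4) We count the columns that were shrunk. Let $J_0=\{j:s_j<1\}$, and let $\Omega$ be the coordinate projector onto $J_0$. By Lemma 5.1, (5.4), (5.5) and (5.8),

$$
\begin{aligned}
|J_0|\,\eta^2=\operatorname{tr}(\Omega MK)&=\operatorname{tr}\big(\Omega M(K-SES)\big)+\sum_{j\in J_0}(Me_j)^TSESe_j\\
&\le3\gamma\cdot\tfrac{45}2kw\gamma+|J_0|\,\eta\|E\|\\
&\le\tfrac{135}2kw^2\eta^2+\tfrac12|J_0|\,\eta^2.
\end{aligned}
$$

Hence $|J_0|\le135kw^2$.

5) For each $t$ choose an index $o(t)$ maximizing $\pi_{ti}$. Then

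$$\pi_{tj}\le\tfrac12\le1-\pi_{tj}\qquad(j\ne o(t)).\tag{5.9}$$

Let $J$ be the complement of $J_0\cup\{o(t):t\in T\}$. It omits at most $135kw^2+2kw\le137kw^2$ indices. Let $P$ retain the entry in position $(t,o(t))$ whenever $o(t)\in J$. Because $s_j=1$ on $J$, this is a largest entry in its row of $A_J$.

If $j\in J$ and $o(t)=j$, then $t\notin T$ and $u_{tj}=a_{tj}$. Therefore

$$\|Pe_j\|^2-\sigma^2=K_{jj}-\sum_{t:\,o(t)\ne j}u_{tj}^2.$$

By (5.9) and (5.6), the last sum is at most $2C_{jj}\le2\gamma$. The matrix $P^TP$ is diagonal, so (5.4) gives $\|P^TP-\sigma^2I\|\le3\gamma$.

6) It remains to bound $Z=A_J-P$. Identify vectors indexed by $J$ with vectors $x\in\mathbb R^n$ that vanish outside $J$, so that $Sx=x$. Fix $t$ and write $o=o(t)$. Either $\theta_t=1$ or $x_o=0$, and in both cases

$$(Zx)_t^2=(1-\theta_t)(r_t^Tx)^2+(z_{to}^Tx)^2.$$

For every $i$ we have $z_{to}^Tx=z_{ti}^Tx+(u_{ti}x_i-u_{to}x_o)$. Squaring, averaging with the weights $\pi_{ti}$ and using (5.9), we find

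$$
\begin{aligned}
(z_{to}^Tx)^2&\le2x^TC_tx+4\sum_{i\ne o}\pi_{ti}\big(u_{ti}^2x_i^2+u_{to}^2x_o^2\big)\\
&\le2x^TC_tx+4\sum_i(1-\pi_{ti})u_{ti}^2x_i^2.
\end{aligned}
$$

Summing over $t$ and applying (5.6) and (5.7) gives

$$\|Zx\|^2\le2x^T(Y+C)x+4\gamma\|x\|^2\le2x^TXx+13\gamma\|x\|^2.$$

This proves (5.3). The bound on $\sigma_{k+1}(Z)$ follows by restricting to the null space of $X_{JJ}$, which has codimension at most $k$. □

Zha and Zhang caution against regarding term-document matrices as nearly rank-deficient [16, Section 3]. Theorem 5.2 locates the obstruction when $\sqrt w\,\|E\|\ll\sigma^2$: outside the exceptional columns, it lies in one entry per row. The next result shows that the partial SVD leaves $Z$ almost unchanged.

**COROLLARY 5.3.** *In Theorem 5.2 suppose that $|J|>k$. Let $V$ contain $k$ leading right singular vectors of $A_J$, so that $\mathrm{best}_k(A_J)=A_JVV^T$. Then*

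$$\|\mathrm{best}_k(A_J)-(Z+PVV^T)\|^2\le30\sqrt w\,\|E\|.$$

*Proof.* The matrix on the left is $-Z(I-VV^T)$. Weyl's inequality gives $\sigma_{k+1}(A_J)^2\le\sigma^2+\|E\|$. A unit vector $x$ orthogonal to the columns of $V$ therefore satisfies $x^TX_{JJ}x\le2\|E\|$. Now apply (5.3). □

**REMARK.** The factor $\sqrt w$ is needed in both (5.2) and (5.3), even if a quarter of the columns may be deleted. Friedman [9] proved that, for fixed $w\ge3$ and $\delta>0$, the nontrivial eigenvalues of a random $w$-regular graph are at most $2\sqrt{w-1}+\delta$ in absolute value with probability tending to one. So there are $w$-regular graphs with arbitrarily many vertices $n$ for which these eigenvalues are at most $2\sqrt w$ in absolute value.

The edge-vertex incidence matrix of such a graph satisfies (1.1) with

$$X=(w/n)\mathbf 1\mathbf 1^T,\qquad \sigma^2=w,\qquad \|E\|\le2\sqrt w.$$

Let $|J|\ge3n/4$, and let $P$ retain at most one entry from each of the $nw/2$ rows. Some column of $P$ has at most $2w/3$ ones, whence

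$$\|P^TP-\sigma^2I\|\ge w/3\ge\sqrt w\,\|E\|/6.$$

At least $nw/4$ edges have both ends in $J$, so $\operatorname{tr}(Z^TZ)\ge nw/4$. If $Z^TZ\preceq2X_{JJ}+\rho I$ with $\rho\ge0$ and $n\ge16$, taking traces gives $\rho\ge w/8\ge\sqrt w\,\|E\|/16$.

For incidence matrices of regular graphs, (5.2) is thus a version of the Alon–Boppana bound [14] with a weaker constant and with eigenvalues taken in absolute value.

## 6. Concluding Remarks

For a nonnegative $w$-sparse matrix with many more than $kw^2$ columns, the exact low-rank-plus-shift structure arises in essentially one way. Outside the exceptional columns, the shared terms produce the low-rank part and the private terms produce the shift. Under a perturbation, one largest entry per row takes the place of the private terms. With entries of both signs, the sunflower form is forced only at a size exponential in $w$.

These results concern large collections of short documents. With our constants they say nothing about collections as small as the two plotted in [16], and in Deza's setting his threshold is sharper than ours.

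Three questions remain open. The upper and lower bounds for real matrices differ by a factor of order $w^2$. We have no analogue of Theorem 5.2 for entries of both signs. Finally, the exceptional columns in Theorem 4.1 can be read off from $A$, but those in Theorem 5.2 come from a fixed point, and we do not give an efficient way to find them.
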